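\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Elementary estimates for the quantized tensor train ranks\\ of bounded moment sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the estimate of Matveev and Smirnov for the
quantized tensor train (QTT) ranks of sequences that are both moments of a positive
measure on $\mathbb R$ and Fourier coefficients of a function bounded by $M$. The
approximation is a truncated exponential series, and the resulting estimate is
stronger: for the first $2^d$ terms and Frobenius error $\varepsilon<M$, ranks at most
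$2\log_2(M/\varepsilon)+6$ suffice for every $d$. For relative error, the same proof
gives a bound independent of $d$ for every bounded moment sequence of a positive
measure, including the power functions $f(k)=k^{-\alpha}$, $\alpha>0$.
\end{abstract}

\section{Introduction}

Power laws $f(k)=k^{-\alpha}$ describe the distribution of cluster sizes in many
models of aggregation \cite{Leyvraz}. Resolving such a slowly decaying distribution
takes a very long vector, and tensor formats have been used to keep vectors of this
kind in memory \cite{Timokhin}.

A tensor train decomposition \cite{Oseledets} of a $d$-dimensional array is a
representation
\begin{equation}\label{eqTT}
  T(i_1,\dots,i_d)=G_1(i_1)\,G_2(i_2)\cdots G_d(i_d),
\end{equation}
where $G_s(i_s)$ is an $R_{s-1}\times R_s$ matrix and $R_0=R_d=1$. The smallest
possible $R_1,\dots,R_{d-1}$ are the tensor train ranks of $T$. In the quantized
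(QTT) format \cite{Oseledets09,Khoromskij}, a vector of length $2^d$ is treated as an
array indexed by the $d$ binary digits of the position. If its ranks are at most $R$,
it can be stored in $O(dR^2)$ numbers.

Matveev and Smirnov \cite[Theorem~1]{MS} considered sequences $f$ that are moments of
a positive measure on $\mathbb R$ and also Fourier coefficients of a function
essentially bounded by $M$. They proved that $(f(1),\dots,f(2^d))$ can be approximated
with Frobenius error $\varepsilon\in(0,1)$ and QTT-ranks at most
\begin{equation}\label{eqMS}
  C\,d\,\bigl(\ln d+\ln(1/\varepsilon)+\ln M+1\bigr),
\end{equation}
where $C$ is an absolute constant. Their proof embeds the unfoldings of the tensor in a
positive semi-definite Hankel matrix. It then uses the singular value estimates of
Beckermann and Townsend \cite{BT}, which rest on Zolotarev's rational approximation
problem, Nehari's norm bound \cite{Nehari}, and the error analysis of the TT-SVD
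algorithm \cite{Oseledets}. Kapralov, Musco and Sheth \cite{KMS} have since obtained
Hankel estimates of the same order in another way. They group the nodes of the measure
by rate of decay, treat the two signs separately, expand exponentials in Taylor series,
sparsify each group and recombine the errors.

The work closest to our argument is that of Grasedyck \cite{Grasedyck}. He showed that
tensorized polynomials have small ranks, and that an asymptotically smooth function
with a few singularities can be approximated pointwise with ranks
$O(\log(1/\varepsilon))$. See also \cite{Khoromskij} for polynomials and
\cite[Section~6]{Lindsey} for piecewise polynomials on multiresolution grids. The idea
of using one polynomial on each dyadic block, and with it Proposition~\ref{prRanks}
below, belongs to this line of work. Taylor expansion inside a moment representation
appears in \cite{KMS}.

In this work we prove the theorem of \cite{MS} directly, with \eqref{eqMS} replaced by
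$2\log_2(M/\varepsilon)+6$ for $\varepsilon<M$. The observation that makes the proof
short is that, on a dyadic block of indices, \emph{the Taylor remainder of a bounded
moment sequence is at most $2^{-p}$ times an earlier term of the same sequence}, where
$p$ is the number of Taylor terms. This gives the Frobenius error at once. No Hankel
matrices, singular values, partition of the measure or derivative estimates are
needed, and the only analytic tools are the exponential series and Bessel's inequality.

\section{Estimates for QTT-ranks}

Throughout this section $f=\{f(k)\}_{k=1}^\infty$ is a real sequence for which the
Hamburger moment problem is solvable. This means that for some positive Borel measure
$\mu$ on $\mathbb R$
\begin{equation}\label{eqMoments}
  m_n:=f(n+1)=\int_{\mathbb R}t^n\,d\mu(t),\qquad n=0,1,2,\dots
\end{equation}
We identify a vector $(u_0,\dots,u_{2^d-1})$ with the $2\times\dots\times2$ tensor
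indexed by the binary digits of $n$, and write $Q(d,f)$ for the tensor
$(m_0,\dots,m_{2^d-1})$. For $1\le s\le d-1$ the $s$-unfolding of $u$ is the matrix
\[
  (u_{iL+j})_{0\le i<2^s,\ 0\le j<L},\qquad L=2^{d-s}.
\]
As in \cite{MS}, we use the basic fact that the tensor train rank $R_s$ equals the rank
of this matrix \cite[Theorem~2.1]{Oseledets}. (The two halves of a row of one unfolding
are rows of the next. Expanding the halves of a basis of one row space in a basis of
the next gives the matrices $G_s(0),G_s(1)$ in \eqref{eqTT}.)

Fix $p\in\mathbb N$. We call a sequence $\{u_n\}_{n\ge0}$ \emph{$p$-piecewise
polynomial} if for each $a=1,2,4,8,\dots$ there are polynomials $P_a,S_a$ of degree
less than $p$ such that
\[
  u_n=P_a(n)+(-1)^nS_a(n),\qquad a\le n<2a.
\]

\begin{proposition}\label{prRanks}
If $u$ is $p$-piecewise polynomial, then for every $d$ the tensor train ranks of
$(u_0,\dots,u_{2^d-1})$ are at most $2p+1$.
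\end{proposition}

\begin{proof}
Consider a row $i\ge1$ of an unfolding, and let $b$ be the power of two with
$b\le i<2b$. All indices $iL+j$ of this row lie in the single block $[bL,2bL)$. Hence
the row is a linear combination of the $2p$ vectors $(j^l)_j$ and $((-1)^jj^l)_j$,
$0\le l<p$, which do not depend on $i$. The row $i=0$ adds at most one to the rank.
\end{proof}

\begin{proposition}\label{prError}
If the moment sequence \eqref{eqMoments} is bounded, then there is a $p$-piecewise
polynomial sequence $u$ such that
\[
  |m_n-u_n|\le 2^{-p}\,m_{2\lfloor n/8\rfloor}\qquad\text{for all } n\ge0.
\]
\end{proposition}

\begin{proof}
The measure $\mu$ is concentrated on $[-1,1]$, since otherwise the even moments would
tend to infinity. Let $E(y)=\sum_{l<p}y^l/l!$. For real $y$,
\begin{equation}\label{eqTail}
  |e^y-E(y)|\le\sum_{l\ge p}\frac{|y|^l}{l!}
  \le2^{-p}\sum_{l\ge p}\frac{(2|y|)^l}{l!}\le2^{-p}e^{2|y|}.
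\end{equation}
Put $u_0=m_0$. For $n$ in the block $[a,2a)$ let $c=3a/2$ be the centre of the block
and let $y=(n-c)\ln|t|$. Since $n\ge1$, the point $t=0$ does not contribute to $m_n$,
and
\[
  m_n=\int_{0<|t|\le1}(\sgn t)^n\,|t|^c\,e^{y}\,d\mu(t).
  \qquad\text{Define}\qquad
  u_n=\int_{0<|t|\le1}(\sgn t)^n\,|t|^c\,E(y)\,d\mu(t).
\]
The last integral exists because $\mu$ is finite and each $|t|^c(\ln|t|)^l$ is bounded.
Its parts over $t>0$ and $t<0$ have the forms $P_a(n)$ and $(-1)^nS_a(n)$, so $u$ is
$p$-piecewise polynomial. From $|n-c|\le a/2$ we get $e^{2|y|}\le|t|^{-a}$, and
\eqref{eqTail} gives
\[
  |m_n-u_n|\le2^{-p}\int_{|t|\le1}|t|^{a/2}\,d\mu(t)\le2^{-p}\,m_{2\lfloor n/8\rfloor},
\]
where the last step uses $a/2>n/4\ge2\lfloor n/8\rfloor$.
\end{proof}

\begin{theorem}\label{thMain}
Let the Hamburger moment problem for $f$ be solvable, and let $d\in\mathbb N$.
\begin{enumerate}
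\item\label{itRel} If $f$ is bounded, then for every $p\in\mathbb N$ there is a tensor
$T$ with tensor train ranks at most $2p+1$ such that
\[
  \|Q(d,f)-T\|_F\le2^{3/2-p}\,\|Q(d,f)\|_F.
\]
\item\label{itAbs} Suppose that $f(k)=\frac1{2\pi}\int_0^{2\pi}g(t)e^{-ikt}\,dt$ for
all $k\in\mathbb N$, where $M=\esssup|g|<\infty$. Then for every $\varepsilon>0$ there
is a tensor $T$ with $\|Q(d,f)-T\|_F\le\varepsilon$ such that $T=0$ if
$\varepsilon\ge M$, while for $\varepsilon<M$ the tensor train ranks of $T$ are at most
\[
  2\log_2(M/\varepsilon)+6\ \le\ 6\,d\,\bigl(\ln d+\ln(1/\varepsilon)+\ln M+1\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(\ref{itRel}) Take $T=(u_0,\dots,u_{2^d-1})$ with $u$ from Proposition~\ref{prError}.
Its ranks are at most $2p+1$ by Proposition~\ref{prRanks}. The index
$2\lfloor n/8\rfloor$ does not exceed $n$ and takes each value at most eight times, so
\[
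  \|Q(d,f)-T\|_F^2\le4^{-p}\sum_{n<2^d}m_{2\lfloor n/8\rfloor}^2
  \le8\cdot4^{-p}\,\|Q(d,f)\|_F^2.
\]

(\ref{itAbs}) By Bessel's inequality $\sum_{k\ge1}f(k)^2\le M^2$. Thus $f$ is bounded
and $\|Q(d,f)\|_F\le M$. If $\varepsilon\ge M$, take $T=0$. Otherwise apply
(\ref{itRel}) with $p=\lceil\log_2(M/\varepsilon)+3/2\rceil$.
\end{proof}

Statement (\ref{itAbs}) contains \cite[Theorem~1]{MS} with $C=6$. For very small $M$
the expression \eqref{eqMS} is negative and has to be read as zero. This happens only
when $\varepsilon>M$, where $T=0$ and all unfoldings have rank zero. The following two
remarks are not needed for the theorem.

\begin{remark}\label{rmPower}
If $\mu$ has no mass on $(-\infty,0)$, then all $S_a$ vanish and the rank bound $2p+1$
becomes $p+1$. This applies to $f(k)=k^{-\alpha}e^{-\lambda k}$ with $\alpha>0$ and
$\lambda\ge0$, as one sees by substituting $t=e^{-x-\lambda}$ in
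\[
  k^{-\alpha}e^{-\lambda k}=\frac1{\Gamma(\alpha)}\int_0^\infty
  x^{\alpha-1}e^{-(x+\lambda)k}\,dx.
\]
For these sequences, relative Frobenius error $\varepsilon\in(0,1)$ is therefore reached
with ranks at most $\log_2(1/\varepsilon)+7/2$, uniformly in $\alpha$, $\lambda$ and $d$.
\end{remark}

\begin{remark}\label{rmFine}
Shorter blocks give faster decay in statement (\ref{itRel}). Keep $u_n=m_n$ for $n<2p$.
Partition the remaining indices into the blocks $[ba,(b+1)a)$ with integers
$2p\le b<4p$ and $a=1,2,4,\dots$, and define $u_n$ as before, with $c=ba$. If $i$ lies
in $[ba,(b+1)a)$, then row $i$ of an unfolding lies in the block $[baL,(b+1)aL)$. Only
the first $2p$ rows are not covered by this, so the ranks are at most $4p$. Replacing
the factor $2$ by $p$ in \eqref{eqTail} gives $|e^y-E(y)|\le p^{-p}e^{p|y|}$. Since
$|n-c|<a\le c/(2p)$, we have $e^{p|y|}\le|t|^{-c/2}$, and $c/2>n/4$ yields
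$|m_n-u_n|\le p^{-p}m_{2\lfloor n/8\rfloor}$. The relative Frobenius error is thus at
most $\sqrt8\,p^{-p}$. Consequently, ranks
$O\bigl(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\bigr)$ suffice for relative error
$\varepsilon\to0$, uniformly over $d$ and all bounded moment sequences
\eqref{eqMoments}.
\end{remark}

\section{Comparison with numerical results}

We have not run new experiments, but the estimates can be compared with the TT-SVD
computations in \cite[Table~1]{MS}. These cover $f(k)=k^{-\alpha}$ with $\alpha=1.5$
and $2.5$, even $d$ from $12$ to $30$, and tolerances from $10^{-2}$ to $10^{-9}$. For
each exponent and tolerance, the maximal rank reported there changes by at most one
over the whole range of $d$. This is consistent with Theorem~\ref{thMain}, which shows
that the ranks required stay bounded as $d\to\infty$. Our constants are not sharp. At
tolerance $10^{-9}$, Remark~\ref{rmPower} with $p=32$ guarantees rank $33$, whereas the
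computed maximal ranks are $7$ and $6$.

\section{Conclusion}

The theorem of Matveev and Smirnov follows from a tail bound for the exponential
series, a count of rows in the unfoldings, and Bessel's inequality. The same argument
removes the dependence on $d$: every bounded moment sequence of a positive measure on
$\mathbb R$ has explicit QTT approximations with relative Frobenius error
$\varepsilon\in(0,1)$ and ranks $O(1+\log(1/\varepsilon))$.

\end{document}
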